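\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}_+}
\def\law{\mathcal{L}}
\def\sW{\mathscr{W}}
\def\mW{\mathbb{W}}
\def\aq{\mathscr{A}}
\def\Lip{{\rm Lip}(\rho)}
\def\bone{{\bf 1}}
\def\Fb{\overline{F}}
\def\ii{{\rm i}}

\begin{document}
\title{Stein's factors of all orders for Poisson approximation with non-linear transportation costs and in $L^p$-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} For each cost $|\rho(i)-\rho(j)|$ with $\rho$ strictly increasing and Poisson integrable, we compute exactly the pointwise Stein's factors of every order for Poisson approximation. The resulting uniform bounds sharpen those of Liao, Ma and Xia \cite{LMX22} and require neither convexity nor concavity of $\rho$. We then obtain Stein's factors for the $L^p$-Wasserstein distance, $1<p<\infty$, for laws on the non-negative integers with finite $p$th moment. They depend on the Poisson mean in the same way as the factors for $p=1$. As an application, we find the exact order of the $L^p$-Wasserstein error in the shifted Poisson approximation to the Poisson binomial distribution considered in \cite{LMX22}, which confirms a conjecture made there.

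\section{Framework and introduction}

The Stein--Chen method \cite{C75,BHJ92} is the standard tool for measuring how far a count of rare, possibly dependent, events is from being Poisson. Its precision rests on bounds for the solution of the Stein equation and its differences, known as Stein's factors. For the Wasserstein distance with linear cost, the factors of orders $0$, $1$ and $2$ were bounded by Barbour and Xia \cite{BX06}, and higher differences were studied by Daly \cite{D08}. Cloez and Delplancke \cite{CD19} treated orders $0$ and $1$ for weighted distances by intertwining. Liao, Ma and Xia \cite{LMX22} bounded the factors of orders $0$, $1$ and $2$ for non-linear costs, with a convexity or concavity assumption at order $1$. They raised the problem of making Stein's method work in the $L^p$-Wasserstein distance for $p>1$, and conjectured that the order of their $L^2$ estimate for Bernoulli sums can be improved. In this paper we replace their bounds by identities valid at every order, and use the identities to answer both questions for Poisson approximation.

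Fix $\lambda>0$ and let $Z$ have the Poisson distribution $\pi_i=e^{-\lambda}\lambda^i/i!$, $i\in\ZZ:=\{0,1,\dots\}$. Write $F(j)=\PP(Z\le j)$, $\Fb(j)=\PP(Z>j)$, $x^\pm=\max(\pm x,0)$ and $\Delta f(i)=f(i+1)-f(i)$. Let $\aq$ be the class of strictly increasing, $\pi$-integrable functions on $\ZZ$. For $\rho\in\aq$ put
$$
d_\rho(i,j)=|\rho(i)-\rho(j)|,\qquad \|f\|_{\Lip}=\sup_{j\ge0}\frac{|\Delta f(j)|}{\Delta\rho(j)} .
$$
We work with the distances
$$
\sW_{d_\rho}(\nu,\pi)=\inf\EE\, d_\rho(W,Z),\qquad \mW_p(\nu,\pi)=\inf\big(\EE|W-Z|^p\big)^{1/p},
$$
the infima being over couplings of $W\sim\nu$ and $Z\sim\pi$. If $\nu$ is a law on $\ZZ$ with distribution function $G$ and $\rho$ is $\nu$-integrable, then Kantorovich--Rubinstein duality \cite{V03} gives
\begin{equation}\label{dual}
\sW_{d_\rho}(\nu,\pi)=\sup_{\|f\|_{\Lip}\le1}\{\nu(f)-\pi(f)\}=\sum_{j\ge0}|F(j)-G(j)|\,\Delta\rho(j).
\end{equation}

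For $\pi$-integrable $f$, the Stein equation
\begin{equation}\label{stein}
\lambda g_f(i+1)-ig_f(i)=f(i)-\pi(f),\qquad i\in\ZZ,
\end{equation}
determines $g_f(i)$ for all $i\ge1$. The pointwise and uniform Stein's factors of order $k\ge0$ are
\begin{equation}\label{factors}
S_k^\rho(i)=\sup_{\|f\|_{\Lip}\le1}|\Delta^kg_f(i)|,\quad i\ge1,\qquad\quad M_k(\rho)=\sup_{i\ge1}\frac{S_k^\rho(i)}{\Delta\rho(i)} .
\end{equation}
For the linear cost $\rho_1(i)=i$ we denote them by $\theta_k(i)$ and $\Theta_k$.

Let $h_\rho$ satisfy $\Delta h_\rho(i-1)=g_\rho(i)$ for $i\ge1$, and let $m_\rho=\sup_{i\ge0}\Delta\rho(i)/\Delta\rho(i+1)$. In this notation, the main theorem of \cite{LMX22} reads
\begin{equation}\label{old}
\begin{aligned}
M_0(\rho)&\le m_\rho\|h_\rho\|_{\Lip},\\
M_1(\rho)&\le m_\rho\|\Delta h_\rho\|_{\Lip}+
\begin{cases}2m_\rho\Xi_1(\lambda),&\rho\text{ convex},\\ 2\Xi_1(\lambda),&\rho\text{ concave},\end{cases}\\
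M_2(\rho)&\le m_\rho\|\Delta^2h_\rho\|_{\Lip}+\big(4\Xi_2(\lambda)\big)\wedge(2/\lambda),
\end{aligned}
\end{equation}
where $\Xi_1$ and $\Xi_2$ are explicit functions of order $1\wedge\lambda^{-1/2}$.

Our first theorem expresses $S_k^\rho(i)$ through $k+1$ slopes of $\rho$, with weights that do not depend on $\rho$. The mean slopes of $\rho$ to the right of $i\ge0$ and to the left of $i\ge1$ are
\begin{equation}\label{slopes}
A^+(i)=\frac{\sum_{j\ge i}\Fb(j)\Delta\rho(j)}{B^+(i)},\qquad
A^-(i)=\frac{\sum_{j<i}F(j)\Delta\rho(j)}{B^-(i)},
\end{equation}
where $B^+(i)=\sum_{j\ge i}\Fb(j)=\EE(Z-i)^+$ and $B^-(i)=\sum_{j<i}F(j)=\EE(Z-i)^-$. Set
$$
K(i,j)=\frac{F(j\wedge(i-1))\,\Fb(j\vee(i-1))}{i\pi_i},\qquad i\ge1,\ j\ge0,
$$
and let $K_k(i,j)$ be its $k$th difference in $i$. Given $k\ge1$ and $i\ge1$, we split $\ZZ$ into blocks $J_0,\dots,J_k$ and attach a slope to each:
$$
\begin{array}{lll}
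J_0=\{0,\dots,i-1\},& s_0=A^-(i),&\\[2pt]
J_l=\{i+l-1\},& s_l=\Delta\rho(i+l-1),& 1\le l\le k-1,\\[2pt]
J_k=\{i+k-1,i+k,\dots\},\quad& s_k=A^+(i+k-1).\quad&
\end{array}
$$
The weights are $\alpha_l=\sum_{j\in J_l}|K_k(i,j)|$. Finally, allowing infinite values, define
$$
H_k(\rho)=\sup_{i\ge1}\frac{|\Delta^{k+1}h_\rho(i-1)|}{\Delta\rho(i)}\quad(k\ge0),\qquad
\kappa_k(\rho)=\sup_{i\ge1}\frac{\big(\max_{l\text{ even}}s_l\big)\wedge\big(\max_{l\text{ odd}}s_l\big)}{\Delta\rho(i)}\quad(k\ge1).
$$

\begin{thm}\label{T1}
Let $\rho\in\aq$.

(1) Let $i\ge1$. Then $S_0^\rho(i)=|\Delta h_\rho(i-1)|$. For $k\ge1$, the supremum defining $S_k^\rho(i)$ is attained when $\Delta f=(-1)^l\Delta\rho$ on $J_l$ for each $l$. The weights satisfy $\sum_{l\text{ even}}\alpha_l=\sum_{l\text{ odd}}\alpha_l=\theta_k(i)/2$, and
\begin{equation}\label{exact}
S_k^\rho(i)=\sum_{l=0}^k\alpha_ls_l=|\Delta^{k+1}h_\rho(i-1)|+2\min\Big\{\sum_{l\text{ even}}\alpha_ls_l,\ \sum_{l\text{ odd}}\alpha_ls_l\Big\}.
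\end{equation}
In particular,
\begin{align}
S_1^\rho(i)&=|\Delta^2h_\rho(i-1)|+\theta_1(i)\big(A^-(i)\wedge A^+(i)\big),\label{exact1}\\
S_2^\rho(i)&=-\Delta^3h_\rho(i-1)+\theta_2(i)\Delta\rho(i).\label{exact2}
\end{align}

(2) We have $M_0(\rho)=H_0(\rho)$ and
\begin{equation}\label{unif}
H_k(\rho)\le M_k(\rho)\le H_k(\rho)+\kappa_k(\rho)\,\Theta_k,\qquad k\ge1 .
\end{equation}
Here $\kappa_2(\rho)\le1$ for every $\rho$, $\kappa_1(\rho)\le m_\rho$ if $\rho$ is convex, and $\kappa_k(\rho)\le1$ for all $k$ if $\rho$ is concave.

(3) The factors of the linear cost satisfy $\theta_0\equiv1$,
\begin{equation}\label{theta12}
\theta_1(i)=\frac{2B^-(i)B^+(i)}{\lambda i\pi_i},\qquad
\Theta_2=\theta_2(1)=\frac2\lambda-\frac{4\big(1-(1+\lambda)e^{-\lambda}\big)}{\lambda^3},
\end{equation}
and
\begin{equation}\label{thetak}
\frac{2^k}{k+1+2\lambda}\le\Theta_k\le\frac{2^k}{(k+1)\vee(2\lambda)},\qquad k\ge2 .
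\end{equation}
\end{thm}

\begin{rem}
Each upper bound in part (2) is at most its counterpart in \eqref{old}. Indeed $H_k(\rho)\le m_\rho\|\Delta^kh_\rho\|_{\Lip}$ by definition, and \eqref{old} with $\rho=\rho_1$ says that $\Theta_1\le2\Xi_1(\lambda)$ and $\Theta_2\le(4\Xi_2(\lambda))\wedge(2/\lambda)$. The upper bound in \eqref{unif} is an equality for $\rho_1$, so $\Theta_k$ cannot be lowered for any $k$ or $\lambda$. We do not evaluate $\Theta_1$ in closed form, and will use the estimate of \cite[Theorem 1.1]{BX06},
\begin{equation}\label{BX}
\Theta_1\le1\wedge\frac{8}{3\sqrt{2e\lambda}} .
\end{equation}

For $\rho_2(i)=i^2$ we have $g_{\rho_2}(i)=-(i+\lambda)$, and Theorem \ref{T1} gives
$$
M_0(\rho_2)=\frac{1+\lambda}{3}\vee\frac12,\qquad \frac13\le M_1(\rho_2)\le\frac13+\Theta_1,\qquad M_2(\rho_2)=\Theta_2 .
$$
The corresponding bounds from \eqref{old} are $1+\lambda$, $1+2\Xi_1(\lambda)$ and $(4\Xi_2(\lambda))\wedge(2/\lambda)$.
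\end{rem}

\begin{rem}
For $k\le2$ the extremal functions were found in \cite{BX06,LMX22}, building on \cite{BrX01}, and the pointwise identities for $k=0,2$ are implicit in the proofs of \cite{LMX22}. The kernel $K$ comes from a standard covariance representation; see \cite{ES22}. Our addition is an orthogonality argument which determines the signs of $K_k$ for all $k$. Pointwise factors of all orders for absolutely continuous targets have recently been studied in \cite{RS26}, and discrete targets with indicator test functions in \cite{E26}.
\end{rem}

For $p>1$ the distance $\mW_p$ has no dual form like \eqref{dual}. In \cite{LMX22} this is bypassed by the inequality $\mW_2^2\le\sW_{d_{\rho_2}}$, which charges about $2\lambda$ for a unit step near the mean. We let the cost depend on the law being approximated instead. Such a cost need not be convex or concave, but \eqref{exact} still applies and leads to our second theorem. Put
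$$
p'=\frac{p}{p-1},\qquad c_p=\sum_{l\ge0}\frac{(l+2)^{p-1}}{2^{l+1}},\qquad \gamma_p=p\,2^{p-1}\big(1+3^{p-1}c_p\big).
$$
For instance, $\gamma_2=40$.

\begin{thm}\label{T2}
Let $1<p<\infty$ and let $\nu$ be a law on $\ZZ$ with finite $p$th moment. There exist a $\nu$-integrable $\rho\in\aq$ and a function $R\ge0$ on the support of $\nu$ such that
\begin{gather}
\mW_p(\nu,\pi)^p\le\sW_{d_\rho}(\nu,\pi)\le p\,2^{p-1}\,\mW_p(\nu,\pi)^p,\label{equiv}\\
\|R\|_{L^{p'}(\nu)}\le4p^2\,\mW_p(\nu,\pi)^{p-1},\label{Rnorm}
\end{gather}
and, for all $k\ge0$, $i\ge1$ and $y$ in the support of $\nu$,
\begin{equation}\label{Wpfactor}
S_k^\rho(i)\le\gamma_p\,\theta_k(i)\Big\{R(y)+\big(k+1+|i-y|\big)^{p-1}\Big\}.
\end{equation}
\end{thm}

The unknown distance appears with exponent $p$ in \eqref{equiv} but only $p-1$ in \eqref{Rnorm}, so one can solve for it. In this way the usual expansions of the Stein operator yield bounds in $\mW_p$.

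\begin{cor}\label{C}
Let $1<p<\infty$ and let $W$ take values in $\ZZ$, with $\EE W^p<\infty$. For $0\le k\le m$, let $\varepsilon_k\ge0$ and $V_k\in\{1,2,\dots\}$ be random variables defined together with $W$, and suppose that for all bounded $g$
\begin{equation}\label{expand}
\big|\EE[\lambda g(W+1)-Wg(W)]\big|\le\sum_{k=0}^m\EE\big[\varepsilon_k|\Delta^kg(V_k)|\big].
\end{equation}
Then, with $\tau_k=\varepsilon_k\theta_k(V_k)\le\varepsilon_k\Theta_k$,
\begin{equation}\label{Wpbound}
\mW_p(\law(W),\pi)\le\Big\{\gamma_p\sum_{k=0}^m\EE\big[\tau_k(k+1+|V_k-W|)^{p-1}\big]\Big\}^{1/p}
+4p^2\gamma_p\sum_{k=0}^m\big\|\EE(\tau_k\mid W)\big\|_p .
\end{equation}
In particular, if $\lambda=\EE W$, $W^s$ has the size-biased law of $W$ and $D=|W+1-W^s|$, then
\begin{equation}\label{sizebias}
\mW_p(\law(W),\pi)\le\big\{3^{p-1}\gamma_p\lambda\Theta_1\,\EE D^p\big\}^{1/p}+4p^2\gamma_p\lambda\Theta_1\big\|\EE(D\mid W)\big\|_p .
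\end{equation}
\end{cor}

\begin{rem}
Under \eqref{expand}, the classical argument gives $\mW_1\le\sum_k\EE\tau_k$. Thus \eqref{Wpbound} uses the same factors as the case $p=1$, with no further dependence on $\lambda$. We have not optimized the constants depending on $p$. For normal approximation, Stein-type bounds on $\mW_p$ by $L^p$ norms, similar to the last term of \eqref{Wpbound}, were obtained by semigroup interpolation in \cite{LNP15,Bon20}. Replacing $\mW_p$ by a linear quantity as in \eqref{equiv} is in the spirit of comparisons with dual Sobolev norms, such as \cite{P18}.
\end{rem}

Following \cite{BX06,LMX22}, we test the factors on the Poisson binomial distribution.

\begin{prop}\label{P}
Let $W=\sum_{j=1}^nX_j$, where the $X_j$ are independent Bernoulli variables with means $p_j$, and put $\mu=\sum_jp_j$ and $\mu_l=\sum_jp_j^l$. Let $b\le\mu_2$ be an integer with $\lambda:=\mu-b>0$, and set
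$$
t=\frac{\mu_2-b}{\sqrt{1\vee\lambda}}+\frac{\mu_2-\mu_3}{1\vee\lambda}.
$$
For each $1<p<\infty$ there is a constant $C_p$, depending only on $p$, such that
\begin{equation}\label{PB}
\frac1{100}\big(t^{1/p}+t\big)\le\mW_p(\law(W-b),\pi)\le C_p\big(t^{1/p}+t\big).
\end{equation}
\end{prop}

\begin{rem}
The choice $b=0$ is ordinary Poisson approximation. If $\mu_2$ is an integer and $b=\mu_2$, then $t\le1$, so $\mW_p(\law(W-\mu_2),\pi)$ has the exact order
$$
\Big(\frac{\mu_2-\mu_3}{1\vee\lambda}\Big)^{1/p}.
$$
For $p=2$, the bound of \cite{LMX22} in this setting is at least $\{6(\mu_2-\mu_3)\}^{1/2}$. Hence \eqref{PB} confirms their conjecture, gaining a factor of order at least $\sqrt\lambda$ for large $\lambda$, and no further gain in order is possible. A bound of constant order can also be reached by comparing both laws with a normal law \cite{R09,Bob18}. For $\lambda\ge1$ that route cannot give a bound tending to zero, because the normal law stays away from all laws on the integers.
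\end{rem}

\section{The proofs}

We begin with a representation of $g_f$. Solving \eqref{stein} gives $g_f(i)=(i\pi_i)^{-1}{\rm Cov}(\bone_{Z<i},f(Z))$. Substituting $f(Z)=f(0)+\sum_j\Delta f(j)\bone_{Z>j}$, we obtain, with $K_0=K$,
\begin{equation}\label{rep}
\Delta^kg_f(i)=-\sum_{j\ge0}K_k(i,j)\Delta f(j),\qquad k\ge0,\ i\ge1,
\end{equation}
whenever $\sum_j\Fb(j)|\Delta f(j)|<\infty$. This condition holds for polynomials, and for $\|f\|_{\Lip}<\infty$ with $\rho\in\aq$. The increments of $f$ can be chosen freely in $[-\Delta\rho(j),\Delta\rho(j)]$, so
\begin{equation}\label{abs}
S_k^\rho(i)=\sum_{j\ge0}|K_k(i,j)|\,\Delta\rho(j).
\end{equation}

We have $K(i,j)=a^+(i)\Fb(j)$ for $j\ge i-1$ and $K(i,j)=a^-(i)F(j)$ for $j\le i-1$, where
\begin{equation}\label{apm}
a^+(i)=\frac{F(i-1)}{i\pi_i}=\int_0^\infty(1+s)^{i-1}e^{-\lambda s}ds,\qquad
a^-(i)=\frac{\Fb(i-1)}{i\pi_i}=\int_0^1(1-s)^{i-1}e^{\lambda s}ds .
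\end{equation}
The integrals follow by writing $F(i-1)$ and $\Fb(i-1)$ as the integrals of $y^{i-1}e^{-y}/(i-1)!$ over $(\lambda,\infty)$ and $(0,\lambda)$, and substituting $y=\lambda(1\pm s)$. Each difference in $i$ multiplies the integrand by $\pm s$. Hence
\begin{equation}\label{asign}
\Delta^ka^+(i)>0,\qquad(-1)^k\Delta^ka^-(i)>0 .
\end{equation}

We also need two consequences of the log-concavity of $\pi$. First, $\Fb(j)/\pi_j$ decreases to $0$ and $F(j-1)/\pi_j$ increases in $j$. Second, $B^+$ and $B^-$ are log-concave, since tail sums and partial sums of a log-concave sequence are log-concave.

\bigskip
\noindent{\bf Proof of Theorem \ref{T1} (1).}
Since $K\ge0$, \eqref{rep} and \eqref{abs} give $S_0^\rho(i)=-g_\rho(i)=|\Delta h_\rho(i-1)|$. Now let $k\ge1$. We claim that
\begin{equation}\label{sign}
(-1)^{k-l}K_k(i,j)>0\qquad\text{for }j\in J_l,\ 0\le l\le k .
\end{equation}
On the two outer blocks,
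\begin{equation}\label{outer}
K_k(i,j)=\Delta^ka^-(i)F(j)\quad(j\in J_0),\qquad K_k(i,j)=\Delta^ka^+(i)\Fb(j)\quad(j\in J_k),
\end{equation}
so the claim holds there by \eqref{asign}.

To treat the inner blocks, consider the map taking $g$ to $i\mapsto\lambda g(i+1)-ig(i)$. It raises the degree of a non-zero polynomial by exactly one, and the image has $\pi$-mean zero. By counting dimensions, it maps the polynomials of degree at most $k-1$ onto the polynomials of degree at most $k$ with $\pi$-mean zero. Thus $\Delta^kg_f=0$ for every polynomial $f$ of degree at most $k$, and \eqref{rep} gives
\begin{equation}\label{orth}
\sum_{j\ge0}K_k(i,j)P(j)=0\qquad\text{for all polynomials $P$ of degree at most }k-1 .
\end{equation}
For $1\le l\le k-1$ take
$$
P(j)=\prod_{1\le l'\le k-1,\ l'\ne l}\big(j-(i+l'-1)\big).
$$
This polynomial has degree $k-2$ and vanishes on every inner block other than $J_l$. It is positive on $J_k$ and has sign $(-1)^k$ on $J_0$, so $K_k(i,j)P(j)>0$ on $J_0\cup J_k$. By \eqref{orth}, $K_k(i,j)P(j)<0$ at $j=i+l-1$. As $P(i+l-1)$ has sign $(-1)^{k-1-l}$, this proves \eqref{sign}.

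The form of the extremal function follows from \eqref{rep} and \eqref{sign}. By \eqref{abs}, $\sum_l\alpha_l=\theta_k(i)$, and \eqref{orth} with $P=1$ shows that the even and odd weights have equal sums. By \eqref{outer} and \eqref{slopes}, $\sum_{j\in J_l}|K_k(i,j)|\Delta\rho(j)=\alpha_ls_l$ for every $l$. Writing $\Sigma_e$ and $\Sigma_o$ for the sums of $\alpha_ls_l$ over even and odd $l$, we therefore have
$$
S_k^\rho(i)=\Sigma_e+\Sigma_o,\qquad \Delta^{k+1}h_\rho(i-1)=\Delta^kg_\rho(i)=(-1)^{k+1}(\Sigma_e-\Sigma_o).
$$
This is \eqref{exact}. For $k=1$ we have $\alpha_0=\alpha_1=\theta_1(i)/2$, which gives \eqref{exact1}. For $k=2$ we have $2\Sigma_o=\theta_2(i)\Delta\rho(i)$, which gives \eqref{exact2}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{T1} (2).}
The identity for $M_0$ is immediate from part (1). For $k\ge1$, we have $2\Sigma_e\le\theta_k(i)\max_{l\text{ even}}s_l$ and $2\Sigma_o\le\theta_k(i)\max_{l\text{ odd}}s_l$, so \eqref{unif} follows from \eqref{exact}. When $k=2$, the only slope with an odd index is $s_1=\Delta\rho(i)$. If $\rho$ is convex, then $s_0\le\Delta\rho(i-1)\le m_\rho\Delta\rho(i)$. If $\rho$ is concave, then $s_l\le\Delta\rho(i)$ for all $l\ge1$. These facts give the three bounds on $\kappa_k$. \qed

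\bigskip
\noindent{\bf Proof of Theorem \ref{T1} (3).}
Since $g_{\rho_1}\equiv-1$, we have $\theta_0\equiv1$. For $k=1$ we have $\theta_1(i)=2\alpha_1=2\Delta a^+(i)B^+(i)$, and
$$
\Delta a^+(i)=\frac{iF(i)-\lambda F(i-1)}{\lambda i\pi_i}=\frac{B^-(i)}{\lambda i\pi_i}.
$$
This is the first formula in \eqref{theta12}.

For $k=2$, note that
$$
K(i+2,i)-a^+(i+2)\Fb(i)=\frac{\Fb(i+1)F(i)-F(i+1)\Fb(i)}{\lambda\pi_{i+1}}=-\frac1\lambda .
$$
Hence $\theta_2(i)=-2K_2(i,i)=2/\lambda-2\Delta^2a^+(i)\Fb(i)$. Expanding the binomial in \eqref{apm}, we get
$$
\theta_2(n+1)=\frac2\lambda-\frac{4\Fb(n+1)}{\lambda^3\pi_n}\sum_{l=0}^n\binom{l+2}{2}\pi_{n-l},\qquad n\ge0 .
$$
At $n=0$ this is the value in \eqref{theta12}. It is the largest value provided that
\begin{equation}\label{match}
\Fb(n+1)\sum_{l=0}^n\binom{l+2}2\pi_{n-l}\ge\sum_{m\ge2}\pi_n\pi_m .
\end{equation}
The term $l=0$ on the left equals the sum of the terms $m\ge n+2$ on the right. Pair each $m\in\{2,\dots,n+1\}$ with $l=n+2-m$, and use $\Fb(n+1)\ge\pi_{n+2}$. The ratio of the paired terms is at least
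$$
\binom{n+4-m}{2}\frac{\pi_{m-2}\pi_{n+2}}{\pi_m\pi_n}=\frac{m(n+4-m)}{2(n+2)}\cdot\frac{(m-1)(n+3-m)}{n+1}.
$$
In each fraction on the right, the numerator exceeds the denominator by $(m-2)(n+2-m)\ge0$. This proves \eqref{match}.

For \eqref{thetak}, let $X_t^n$ be the sum of independent Binomial$(n,e^{-t})$ and Poisson$(\lambda(1-e^{-t}))$ variables. The birth-death representation of \cite{B88} (see also \cite{BX06}) states that $g_f(i)=-\int_0^\infty e^{-t}\,\EE\Delta f(X_t^{i-1})\,dt$ when $\Delta f$ is bounded. Since $\EE\phi(X_t^{n+1})-\EE\phi(X_t^n)=e^{-t}\EE\Delta\phi(X_t^n)$ for bounded $\phi$,
$$
\Delta^kg_f(i)=-\int_0^\infty e^{-(k+1)t}\,\EE\Delta^{k+1}f(X_t^{i-1})\,dt .
$$
If $|\Delta f|\le1$, then $|\Delta^{k+1}f|\le2^k$, so $\Theta_k\le2^k/(k+1)$. For $k\ge2$ we also have $\Theta_k\le2^{k-2}\Theta_2\le2^{k-1}/\lambda$. Finally, the choice $\Delta f(j)=(-1)^j$ and $i=1$ gives
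$$
\Theta_k\ge2^k\int_0^\infty e^{-(k+1)t}e^{-2\lambda(1-e^{-t})}dt\ge\frac{2^k}{k+1+2\lambda}.
$$
This completes the proof of Theorem \ref{T1}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{T2}.}
Put $r=p-1$. Let $G$ be the distribution function of $\nu$, and for $u\in(0,1)$ define
$$
x(u)=\min\{j:G(j)\ge u\},\qquad z(u)=\min\{j:F(j)\ge u\},\qquad d(u)=|x(u)-z(u)| .
$$
The quantile coupling is optimal \cite{V03}, so $\mW_p(\nu,\pi)^p=\int_0^1d(u)^p\,du$.

For $\phi\ge0$ on $(0,1)$, let $\mathcal M\phi(u)$ be the supremum of the averages of $\phi$ over the subintervals containing $u$. By the Hardy--Littlewood inequality \cite{HL30}, each one-sided maximal operator has norm at most $p'/(p'-1)=p$ on $L^{p'}$. Thus $\|\mathcal M\phi\|_{p'}\le2p\|\phi\|_{p'}$. Set $\Phi=\mathcal M(d^{\,r})$ and $\Psi=\mathcal M\Phi$. Then
\begin{equation}\label{max}
d^{\,r}\le\Phi\le\Psi\quad\text{a.e.},\qquad\|\Psi\|_{p'}\le4p^2\|d^{\,r}\|_{p'}=4p^2\,\mW_p(\nu,\pi)^{p-1}.
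\end{equation}

\medskip
\noindent{\it Step 1: the cost.}
For $j\ge0$ let
$$
I_j=\{u:\ x(u)\wedge z(u)\le j<x(u)\vee z(u)\}=\{u:\ F(j)\wedge G(j)<u\le F(j)\vee G(j)\}.
$$
This interval represents the mass transported across the edge from $j$ to $j+1$, and its length is $|F(j)-G(j)|$. For $u\in I_j$ put
$$
\delta_j(u)=\min\big\{j+1-(x(u)\wedge z(u)),\ (x(u)\vee z(u))-j\big\}\in[1,d(u)] .
$$
Let $w(j)$ be the average of $\delta_j^{\,r}$ over $I_j$, with $w(j)=1$ if $I_j$ is empty. Define $\rho$ by $\rho(0)=0$ and $\Delta\rho=p2^rw$. Since $1\le w(j)\le(j+1)^r$, the function $\rho$ belongs to $\aq$ and is $\nu$-integrable. By \eqref{dual},
$$
\sW_{d_\rho}(\nu,\pi)=p2^r\sum_j\int_{I_j}\delta_j(u)^r\,du=p2^r\int_0^1\sum_{l=1}^{d(u)}\min\{l,d(u)+1-l\}^r\,du .
$$
The inner sum is at most $d^{\,p}$ and at least $\int_0^d\min\{s,d-s\}^rds=d^{\,p}/(p2^r)$. This proves \eqref{equiv}.

In Steps 2 to 4, $A^\pm$ denote the averages \eqref{slopes} with $w$ in place of $\Delta\rho$.

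\medskip
\noindent{\it Step 2: growth of $w$.}
We claim that for all $u\in(0,1)$ and $j\ge0$,
\begin{equation}\label{growth}
w(j)\le\max\big\{\Phi(u),\ (1+d(u)+|j-z(u)|)^r\big\}.
\end{equation}
This is clear if $I_j$ is empty. If $u\in I_j$, then $w(j)\le\Phi(u)$, because $\delta_j\le d$ on $I_j$. If $u$ lies to the left of $I_j$, then $z(u)\le j$, and the monotonicity of $x$ and $z$ gives, for $v\in I_j$,
$$
\delta_j(v)\le j+1-(x(u)\wedge z(u))\le1+d(u)+j-z(u).
$$
If $u$ lies to the right of $I_j$, then $z(u)>j$ and, for $v\in I_j$,
$$
\delta_j(v)\le(x(u)\vee z(u))-j\le d(u)+z(u)-j .
$$
This proves \eqref{growth}. For $j=z(u)$, and for $j=z(u)-1\ge0$, the same cases give $w(j)\le\max\{\Phi(u),(1+d(u))^r\}$. By \eqref{max}, it follows that for almost every $u$
\begin{equation}\label{near}
w(j)\le2^r(1+\Phi(u))\qquad\text{for }j\in\{z(u)-1,z(u)\}\cap\ZZ .
\end{equation}

\medskip
\noindent{\it Step 3: the mean slopes at $z(u)$.}
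Fix $u$ with $d(u)^r\le\Phi(u)\le\Psi(u)$, and write $n=z(u)$. Since $\Fb(j)/\pi_j$ decreases to $0$, summation by parts shows that $A^+(n)$ is a convex combination of the numbers
$$
\frac{\sum_{j=n}^m\pi_jw(j)}{\sum_{j=n}^m\pi_j},\qquad m\ge n .
$$
Each of them is the average of $w(z(v))$ over the interval $\{v:n\le z(v)\le m\}$, which contains $u$. Likewise $F(j-1)/\pi_j$ increases, so for $n\ge1$ the number $A^-(n)$ is a convex combination of the averages of $w(z(v)-1)$ over the intervals $\{v:m\le z(v)\le n\}$, $1\le m\le n$. These intervals also contain $u$. Thus \eqref{near} gives
\begin{equation}\label{atz}
A^+(n)\le2^r(1+\Psi(u)),\qquad A^-(n)\le2^r(1+\Psi(u))\quad\text{if }n\ge1 .
\end{equation}

\medskip
\noindent{\it Step 4: the mean slopes at any point.}
Keep $u$ and $n$ as in Step 3. Let $i\ge1$, $\ell=|i-n|$ and $T=1+d(u)+\ell$. We claim that
\begin{equation}\label{ati}
\max\{w(i),A^+(i),A^-(i)\}\le\max\big\{2^{r+1}(1+\Psi(u)),\ \Phi(u)+c_pT^r\big\}.
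\end{equation}
By \eqref{growth}, $w(j)\le\Phi(u)+T^r$ for all $j$ between $i$ and $n$. As $c_p\ge2^r\ge1$, this settles $w(i)$.

Consider $A^+(i)$. If $i\le n$, it is a convex combination of $A^+(n)$ and the $w(j)$ with $i\le j<n$, so \eqref{atz} suffices. If $i>n$ and $B^+(i)\ge B^+(n)/2$, then $A^+(i)\le2A^+(n)$, and \eqref{atz} suffices again.

It remains to treat $i>n$ with $B^+(i)<B^+(n)/2$. By log-concavity, $B^+(m+\ell)\le B^+(m)/2$ for all $m\ge n$. Let $\xi$ have the law $\PP(\xi=j)=\Fb(j)/B^+(i)$, $j\ge i$, and put $N=\lfloor(\xi-i)/\ell\rfloor$. Then
$$
\PP(N\ge l)=\frac{B^+(i+l\ell)}{B^+(i)}\le2^{-l},\qquad|\xi-n|\le(N+2)\ell .
$$
Therefore \eqref{growth} gives
\begin{equation}\label{geom}
A^+(i)=\EE w(\xi)\le\Phi(u)+T^r\,\EE(N+2)^r\le\Phi(u)+c_pT^r .
\end{equation}

Now consider $A^-(i)$. If $i\ge n$, it is a convex combination of the $w(j)$ with $n\le j<i$ and, when $n\ge1$, of $A^-(n)$. If $i<n$ and $B^-(i)\ge B^-(n)/2$, then $A^-(i)\le2A^-(n)$. Otherwise, log-concavity gives $B^-(m-\ell)\le B^-(m)/2$ for all $m\le n$, where $B^-(m)=0$ for $m\le0$. Take $\PP(\xi=j)=F(j)/B^-(i)$ for $0\le j<i$, and $N=\lfloor(i-1-\xi)/\ell\rfloor$. Then $\PP(N\ge l)=B^-(i-l\ell)/B^-(i)\le2^{-l}$ and $|\xi-n|\le(N+2)\ell$, so the estimate \eqref{geom} holds for $A^-(i)$. This proves \eqref{ati}.

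\medskip
\noindent{\it Step 5: conclusion.}
Since $\ell\le d(u)+|i-x(u)|$, we have $T\le3\max\{d(u),1+|i-x(u)|\}$. Moreover, $2^{r+1}\le1+6^r\le1+3^rc_p$. Hence the right-hand side of \eqref{ati} is at most
$$
(1+3^rc_p)\big\{\Psi(u)+(1+|i-x(u)|)^r\big\}.
$$
For $k\ge1$, \eqref{exact} shows that $S_k^\rho(i)/(p2^r\theta_k(i))$ is a convex combination of values of $w$, $A^+$ and $A^-$ at points of $\{i,\dots,i+k-1\}$. For $k=0$, it is a convex combination of $A^-(i)$ and $A^+(i)$, by \eqref{abs} and the product form of $K$. Consequently, for almost every $u$ and all $k\ge0$, $i\ge1$,
$$
S_k^\rho(i)\le\gamma_p\theta_k(i)\big\{\Psi(u)+(k+1+|i-x(u)|)^r\big\}.
$$
For $y$ in the support of $\nu$, let $R(y)$ be the average of $\Psi$ over $\{u:x(u)=y\}$. Averaging the last inequality over this set gives \eqref{Wpfactor}. Jensen's inequality and \eqref{max} give \eqref{Rnorm}. \qed

\bigskip
\noindent{\bf Proof of Corollary \ref{C}.}
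Take $\rho$ and $R$ from Theorem \ref{T2} with $\nu=\law(W)$, and write $\omega=\mW_p(\nu,\pi)$. Choose $f_n$ with
$$
\Delta f_n(j)={\rm sgn}(F(j)-G(j))\,\Delta\rho(j)\,\bone_{j\le n}.
$$
Then $\|f_n\|_{\Lip}\le1$, and $g_{f_n}$ is bounded because $\Delta f_n$ is bounded and $\theta_0\equiv1$. By \eqref{stein} and \eqref{expand},
$$
\sum_{j\le n}|F(j)-G(j)|\Delta\rho(j)=\EE f_n(W)-\pi(f_n)\le\sum_k\EE\big[\varepsilon_kS_k^\rho(V_k)\big].
$$
Let $n\to\infty$, and use \eqref{dual}, \eqref{equiv} and \eqref{Wpfactor} with $y=W$. This gives
$$
\omega^p\le\gamma_p\sum_k\EE\big[\tau_k(k+1+|V_k-W|)^{p-1}\big]+\gamma_p\sum_k\EE\big[\EE(\tau_k\mid W)R(W)\big].
$$
By H\"older's inequality and \eqref{Rnorm}, $\omega^p\le U_1^p+U_2\omega^{p-1}$, where $U_1$ and $U_2$ are the two terms on the right of \eqref{Wpbound}. Here $\omega$ is finite. If $\omega>U_2$, then $(\omega-U_2)^p\le\omega^{p-1}(\omega-U_2)\le U_1^p$. Hence $\omega\le U_1+U_2$ in all cases, which is \eqref{Wpbound}.

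For \eqref{sizebias}, we have $\EE[\lambda g(W+1)-Wg(W)]=\lambda\EE[g(W+1)-g(W^s)]$. Given $(W,W^s)$, let $V_1$ be uniform on the $D$ integers $j$ with $(W+1)\wedge W^s\le j<(W+1)\vee W^s$, and let $V_1=1$ if $D=0$. Then \eqref{expand} holds with the single term $\varepsilon_1=\lambda D$. Since $2+|V_1-W|\le3D$ when $D\ge1$, \eqref{Wpbound} yields \eqref{sizebias}. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{P}.}
Write $Y=W-b$, $q_j=1-p_j$, $\eta=\mu_2-b\ge0$ and $\beta=\mu_2-\mu_3=\sum_jp_j^2q_j$. Then $\lambda=\eta+\sum_jp_jq_j\ge\eta+\beta$. Let $Y'=Y-X_I$, where the index $I$ is independent of the $X_j$ and $\PP(I=j)=p_j^2q_j/\beta$; if $\beta=0$, any $I$ will do. For every $g:\mathbb Z\to\mathbb R$,
$$
\EE[(X_j-p_j)g(Y)]=p_jq_j\EE\Delta g(Y-X_j),\qquad\EE\Delta g(Y)-\EE\Delta g(Y-X_j)=p_j\EE\Delta^2g(Y-X_j).
$$
Summing over $j$ gives the familiar identity (compare \cite{BX06})
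\begin{equation}\label{PBid}
\EE[\lambda g(Y+1)-Yg(Y)]=\eta\,\EE\Delta g(Y)+\beta\,\EE\Delta^2g(Y').
\end{equation}

\medskip
\noindent{\it The negative part of $Y$.}
For an even integer $m\ge2$, take $g(j)=((1-j)^+)^m$. Then $\Delta g\le0$ and $\Delta^2g(j)\le m(m-1)(1+j^-)^{m-2}$. Also $\lambda g(j+1)-jg(j)\ge(1+\lambda)(j^-)^m$ for every integer $j$. Since $Y'\ge Y-1$, \eqref{PBid} gives
$$
\EE(Y^-)^m\le m(m-1)\frac{\beta}{1+\lambda}\,\EE(2+Y^-)^{m-2}.
$$
As $\beta/(1+\lambda)\le1$, induction on even $m$ shows that $\EE(Y^-)^m\le C'_m\beta/(1+\lambda)$, with $C_m'$ depending only on $m$. The variable $Y^-$ is integer valued, so for the least even $m\ge p$ we obtain
\begin{equation}\label{neg}
\EE Y^-\le\EE(Y^-)^p\le\EE(Y^-)^m\le C'_m\,t .
\end{equation}

\medskip
\noindent{\it The upper bound.}
Let $g$ be bounded on $\{1,2,\dots\}$, and extend it by $g(j)=g(1)$ for $j\le0$. By \eqref{PBid},
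$$
\EE[\lambda g(Y^++1)-Y^+g(Y^+)]=\eta\,\EE\Delta g(Y)+\beta\,\EE\Delta^2g(Y')-g(1)\,\EE Y^- .
$$
Here $\Delta g(j)=0$ for $j\le0$, $\Delta^2g(j)=0$ for $j\le-1$, and $\Delta^2g(0)=\Delta g(1)$. Note also that $Y\vee1=1$ when $Y'=0$. Hence $Y^+$ satisfies \eqref{expand} with
$$
\varepsilon_0=Y^-,\quad\varepsilon_1=\eta+\beta\bone_{Y'=0},\quad\varepsilon_2=\beta,\qquad V_0=V_1=Y\vee1,\quad V_2=Y'\vee1,
$$
and $|V_k-Y^+|\le1$ for each $k$. By \eqref{theta12},
$$
\theta_1(1)=\frac{2(\lambda-1+e^{-\lambda})}{\lambda^2}\le\frac{2}{1\vee\lambda}.
$$
Together with \eqref{thetak} and \eqref{BX}, this gives
$$
\tau_0=Y^-,\qquad\tau_1+\tau_2\le\eta\Theta_1+\beta\theta_1(1)+\beta\Theta_2\le4t .
$$
Corollary \ref{C} and \eqref{neg} now bound $\mW_p(\law(Y^+),\pi)$ by $t^{1/p}+t$ times a constant depending only on $p$. Since $\mW_p(\law(Y),\law(Y^+))\le\|Y^-\|_p$, the upper bound in \eqref{PB} follows from \eqref{neg} and the triangle inequality.

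\medskip
\noindent{\it The lower bound.}
For $0\le s\le1$ write $\EE e^{\ii sY}=e^{L(s)}\,\EE e^{\ii sZ}$, where
$$
L(s)=\sum_j\log(q_j+p_je^{\ii s})-\ii bs-\lambda(e^{\ii s}-1).
$$
Put $c=1-\cos s$, so that $s^2/3\le c\le s^2/2\le1/2$. Using $\frac12\log(1-2y)\ge-y-2y^2$ for $0\le y\le1/8$, we get
\begin{equation}\label{Re}
{\rm Re}\,L(s)=\frac12\sum_j\log(1-2p_jq_jc)+\lambda c\ge\eta c-2\beta c^2\ge\frac{\eta s^2}3-\frac{\beta s^3}2 .
\end{equation}
For the imaginary part,
$$
\frac{d}{ds}{\rm Im}\,L(s)=\sum_j\frac{p_j(1-q_jc)}{1-2p_jq_jc}-\mu+\lambda c
=c\Big\{\eta+\sum_jp_j^2q_j\,\frac{2(1-q_jc)}{1-2p_jq_jc}\Big\}.
$$
The last fraction lies in $[1,3]$. Integrating, we find $\beta s^3/9\le{\rm Im}\,L(s)\le\lambda s^3/2$.

Now take $s=(1\vee\lambda)^{-1/2}$ and put $\zeta=|e^{L(s)}-1|$. Then $0\le{\rm Im}\,L(s)\le1/2$, so
$$
\zeta\ge\sin({\rm Im}\,L(s))\ge\tfrac9{10}\,{\rm Im}\,L(s)\ge\beta s^3/10 .
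$$
Also $\zeta\ge e^{{\rm Re}\,L(s)}-1\ge{\rm Re}\,L(s)$, so \eqref{Re} gives $\eta s^2\le18\zeta$. Therefore $st=\eta s^2+\beta s^3\le28\zeta$. The function $y\mapsto e^{\ii sy}$ is $s$-Lipschitz, and $|\EE e^{\ii sZ}|=e^{-\lambda c}\ge e^{-1/2}$. Hence
$$
\mW_1(\law(Y),\pi)\ge\frac{|\EE e^{\ii sY}-\EE e^{\ii sZ}|}{s}\ge\frac{e^{-1/2}\zeta}{s}\ge\frac t{50}.
$$
Finally, $\mW_p\ge\mW_1$ by Jensen's inequality, and $\mW_p^p\ge\mW_1$ because both laws are supported on the integers. The lower bound in \eqref{PB} follows. \qed

\end{document}
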